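# Doubly robust root-n inference in sparse generalized additive models, up to the optimal sparsity exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the average effect of a binary treatment when the propensity score and the outcome regression are each modeled, through a known smooth link, as a bounded sum of $s$ out of $p$ univariate functions with known Hölder smoothness $\alpha>1/2$. We assume positivity, nondegenerate sub-Gaussian errors, a second and fourth moment condition on the covariates, $p\ge n$ and $\log p=n^{o(1)}$. We show that: 1) if $s=o\{(n/\log p)^{1/2-1/(4\alpha)}\}$, a single estimator gives uniformly valid root-$n$ confidence intervals whenever at least one model is correct, with the other nuisance function arbitrary; 2) if both models are correct, a second version of the estimator allows the exponent $1/2-1/(4\alpha+1)$; 3) for standard links, no estimator can raise either exponent, and the first cannot be raised even by an analyst who knows which model is correct. Both exponents exceed the limit $1/2-1/(2\alpha+1)$ set by the product rate condition. Doubly robust inference therefore remains possible when one model is wrong and the other cannot be estimated at rate $n^{-1/4}$. The estimator searches exhaustively over subsets of covariates.

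## 1 Introduction

Analysts of observational data often face many potential confounders, whose effects on the treatment and the outcome may be nonlinear. A common response is to fit a sparse additive model to each and combine the fits in a doubly robust estimator. In this paper we determine how many active covariates such an analysis can tolerate while still giving root-$n$ confidence intervals, both when the two models are correct and when one of them is wrong.

Our starting point is the work of Antonelli & Dominici (2018), who place spike and slab priors on generalized additive treatment and outcome models. With nuisance rates $\eta_t$ and $\eta_y$, they state the rate $\max(n^{-1/2},\eta_t\eta_y)$ for the treatment effect. If only one model is correct, their rate falls to that of the correct model, which is slower than root-$n$. The same product governs the estimators of Belloni *et al.* (2014), Farrell (2015) and Chernozhukov *et al.* (2018). The squared estimation error of an additive model is of order $sn^{-2\alpha/(2\alpha+1)}$ (Raskutti *et al.*, 2012), so this route requires two correct models and $s\ll n^{1/2-1/(2\alpha+1)}$.

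Many authors have weakened the need for two correct models. Benkeser *et al.* (2017) and Bonvini *et al.* (2024) use auxiliary regressions to protect inference against one inconsistent fit. Tan (2020), Smucler *et al.* (2019), Bradic *et al.* (2019) and Liu *et al.* (2023) obtain related guarantees for sparse generalized linear models. Athey *et al.* (2018) and Hirshberg & Wager (2021) rely on the outcome model alone, and Wang & Shah (2024) on the treatment model alone. Gu *et al.* (2026) show that a generic outcome learner contributes only its approximation error and its squared stochastic error. When one model is wrong, these guarantees ask that the other be estimable faster than $n^{-1/4}$. In additive models this again means $s\ll n^{1/2-1/(2\alpha+1)}$. Higher order influence functions (Robins *et al.*, 2008) and double cross-fitting (Newey & Robins, 2018) allow slower rates, but they work with approximating spaces chosen in advance.

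We will show that doubly robust inference extends to $s$ of order $n^{1/2-1/(4\alpha)}$, up to a logarithmic factor, and no further. The links may be nonlinear, and the active covariates, the covariate distribution and the identity of the correct model are all unknown. We will also find the threshold when both models are correct, including its logarithmic factor. The conditions are those in the abstract and are stated precisely in Sections 3 and 4.

The construction borrows several ideas. We use double cross-fitting from Newey & Robins (2018), and the min–max rule of Juditsky & Nemirovski (2020), who build on Cai & Low (2004). Our calibration step seeks the multiaccuracy property of Kim *et al.* (2022) and obtains it by defensive forecasting (Vovk *et al.*, 2005). Our remainder has the form found by Laurent & Massart (2000) for quadratic functionals of a Gaussian sequence.

## 2 Min–max doubly robust estimator

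We observe $n$ independent copies of $(X,T,Y)$, with $X\in[0,1]^p$ and $T\in\{0,1\}$. Let $e(x)=P(T=1\mid X=x)$, and let $m_0,m_1$ be the outcome regressions in the two arms. The estimand is $\Delta=E\{m_1(X)-m_0(X)\}$, which is the average treatment effect under SUTVA, ignorability and positivity.

We describe the estimation of $\mu=E\,m(X)$, where $m=m_1$, and write $w=1/e$. The control arm is handled in the same way, after replacing $T$ and its link $\Lambda_t$ below by $1-T$ and $1-\Lambda_t$.

### 2.1 Modeling framework

An additive function is written $g=c+\sum_j g_j(x_j)$ with $\int_0^1g_j=0$. The norms $\|g\|_2$ and $\|g\|_4$ refer to Lebesgue measure, and $\|g\|_P$ is the $L_2$ norm under the law of $X$. The letters $S,S'$ always range over sets of $s$ covariates.

Let $\mathcal A(S)$ contain the additive functions of the covariates in $S$ that have $\|g\|_\infty\le B$ and whose components have $\alpha$-Hölder norm at most $B$. Put $\mathcal A=\bigcup_S\mathcal A(S)$. The two working models are

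$$m_0,m_1\in\{\Lambda_y(f):f\in\mathcal A\},\tag{1}$$

$$e\in\{\Lambda_t(f):f\in\mathcal A\}.\tag{2}$$

The known functions $\Lambda_y$ and $\Lambda_t$ have three continuous derivatives and a nonvanishing first derivative, and $\Lambda_t$ takes values in $(0,1)$. This covers the identity link for the outcome, and the logit and probit links for either model.

We call the two models *sides* and treat them with common notation.

| Side | Fitting indicator $A$ | Response $Z$ | $\Lambda$ | Nuisance $\nu$ | $\Gamma$ | Residual $R(\nu')$ | $[\nu_-,\nu_+]$ |
|---|---|---|---|---|---|---|---|
| Outcome | $T$ | $Y$ | $\Lambda_y$ | $m$ | $\Lambda_y$ | $T\{Y-\nu'(X)\}$ | $[-B,B]$ |
| Treatment | $1$ | $T$ | $\Lambda_t$ | $w$ | $1/\Lambda_t$ | $1-T\nu'(X)$ | $[1,1/\delta]$ |

Here $\delta$ is the positivity constant. A correct side has $\nu=\Gamma(f)$ for some $f\in\mathcal A$. On either side, correct or not,

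$$E\{R(\nu')\mid X\}=e(X)\{\nu(X)-\nu'(X)\}.\tag{3}$$

Write $L=\log p$ and define

$$s_1=(n/L)^{\frac12-\frac1{4\alpha}},\qquad s_2=n^{\frac12-\frac1{4\alpha+1}}L^{-\frac{2\alpha}{4\alpha+1}},\qquad c_\alpha=\frac{(2\alpha-1)^2}{4\alpha(2\alpha+1)}.$$

The estimator has two versions.

| Version | $s_*$ | Resolution $K$ | Refinements $J$ | Calibration |
|---|---|---|---|---|
| 1 (either model correct) | $s_1$ | $\asymp(k/L)^{1/(2\alpha)}$ | $\lceil3/c_\alpha\rceil$ | yes |
| 2 (both correct) | $s_2$ | $\asymp(k^2/L)^{1/(4\alpha+1)}$ | $0$ | no |

We set aside $J+4$ auxiliary folds, each of size $k=\lfloor n\max\{(s/s_*)^{1/2},1/\log n\}\rfloor$. The remaining observations form the evaluation fold. We take $K$ and $K_0\asymp k^{1/(2\alpha+1)}$ to be powers of two, and put

$$\ell=sL,\quad D=sK,\quad \gamma=\sqrt{D/k},\quad \tau=\sqrt s\,K^{-\alpha},\quad \eta=\sqrt{K_0\ell/k},\quad \rho=\sqrt{D\ell}/k.$$

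Finally, $C_0$ is a sufficiently large constant depending only on $\alpha,B,\delta$ and the links.

### 2.2 Working fits

Let $\Pi_K$ project each component of an additive function onto the piecewise polynomials of degree $\lfloor\alpha\rfloor$ on $K$ equal intervals, keeping the intercept. Suppose a side has a current fit $\tilde f\in\mathcal A(\tilde S)$. For a set $U$ of at most $2s$ covariates, let $V_U$ be the space of additive functions $g$ of the covariates in $U\cup\tilde S$ with $g=\Pi_Kg$.

The *linearized fit* $\hat h_U$ on a fold is the least squares regression of

$$\{Z-\Lambda(\tilde f)\}/\Lambda'(\tilde f)$$

on $V_U$, among the units with $A=1$. It is zero if the regression is singular.

On the first fold we let $\tilde f$ minimize $\sum_iA_i\{Z_i-\Lambda(f'(X_i))\}^2$ over $f'$ in a minimal $\eta$-net of $(\mathcal A,\|\cdot\|_2)$. We then refine it $J$ times. Each refinement computes the linearized fits on a new fold and replaces $(\tilde S,\tilde f)$ by a minimizer of

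$$\max_{S'}\big\|\Pi_{K_0}(\tilde f+\hat h_{S\cup S'}-f')\big\|_4\quad\text{over } S \text{ and } f'\in\mathcal A(S).\tag{4}$$

This comparison, in the manner of Goldenshluger & Lepski (2011), controls the fourth moment of the error and hence the effect of the curvature of the link. From now on $\tilde f$ is the final fit, and $\Gamma(\tilde f)$ is the *working fit* of $\nu$.

### 2.3 Calibration

Each side supplies tests, which are used to calibrate the nuisance function of the *other* side. A test is a function $q$ together with a size $\sigma$ and a complexity $H$. Define

$$r(h)=\Gamma(\tilde f+h)-\Gamma(\tilde f)-\Gamma'(\tilde f)\Pi_Kh,\qquad \mathcal H=\{f'-\tilde f:f'\in\mathcal A,\ \|f'-\tilde f\|_4^2\le\tau\}.$$

Let $\mathcal N_i\subset\mathcal H$ be a minimal $2^{-i}\tau$-net in $\|\cdot\|_2$. The tests are the following functions and their negatives:

1. $\Gamma'(\tilde f)g$, for $g$ in a minimal $1/2$-net of the unit sphere of each $V_U$, with $\sigma=C_0$ and $H=C_0D$;
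2. $r(h)$ for $h\in\mathcal N_0$, with $\sigma=C_0\tau$ and $H=C_0D$;
3. $r(h)-r(h')$ for $i\ge1$, $h\in\mathcal N_i$, $h'\in\mathcal N_{i-1}$ and $\|h-h'\|_2\le3\cdot2^{-i}\tau$, with $\sigma=C_02^{-i}\tau$ and $H=C_0D2^{i/\alpha}$.

Let $\bar q$ be $\sigma^{-1}\sqrt{H/k}\,q$, clipped to $[-1/C_0,1/C_0]$.

To calibrate a nuisance function $\nu$ with working fit $\tilde\nu$, take a new fold. If $|\sum_i\bar q(X_i)R_i(\tilde\nu)|\le C_0H$ for every test from the other side, set $\hat\nu=\tilde\nu$. Otherwise start from $W_0(q)=1$, and for $i=1,\dots,k$ put

$$\nu_i(x)=\begin{cases}\nu_+&\text{if }\sum_q\exp(-H)W_{i-1}(q)\bar q(x)>0,\\ \nu_-&\text{otherwise,}\end{cases}$$

$$W_i(q)=W_{i-1}(q)\exp\{\bar q(X_i)R_i(\nu_i)-C_0\bar q(X_i)^2\}.$$

Then set $\hat\nu=k^{-1}\sum_i\nu_i$. This produces $\hat m$ and $\hat w$. In Version 2 they are simply the working fits.

### 2.4 Estimation of treatment effects

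Compute the linearized fits for the outcome side on one new fold, and those for the treatment side on another. Replace $\hat h_U$ by zero if $\|\hat h_U\|_2>C_0\gamma$. Denote the function $\Gamma'(\tilde f)\hat h_U$ by $\hat u_U$ on the outcome side and by $\hat v_U$ on the treatment side.

Let $\varphi(m',w')=m'(X)+Tw'(X)\{Y-m'(X)\}$ be the usual doubly robust score, and let $\mathbb P$ average over the evaluation fold. Our estimator is

$$\hat\mu_U=\mathbb P\,\varphi(\hat m+\hat u_U,\hat w+\hat v_U),\qquad \hat\mu=\min_S\max_{S'}\hat\mu_{S\cup S'}.\tag{5}$$

Let $\hat\Delta$ be the difference between the estimates for the two arms. Let $\hat\sigma^2$ be the sample variance, on the evaluation fold, of the difference between their scores $\varphi(\hat m,\hat w)$.

## 3 Root-n inference for the treatment effect

### 3.1 Notation and assumptions

The constants $\alpha,B,\delta$ and the links are fixed, while $p$ and $s$ may vary with $n$.

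**Assumption 1:** We have $\delta\le e\le1-\delta$ and $|m_0|,|m_1|\le B$. Given $(X,T)$, the error $Y-m_T(X)$ is sub-Gaussian with parameter $B$ and has variance at least $\delta$.

**Assumption 2:** Every additive function $g$ of at most $3s$ covariates satisfies $B^{-1}\|g\|_2\le\|g\|_P\le B\|g\|_2$ and $\{Eg(X)^4\}^{1/4}\le B\|g\|_4$.

**Assumption 3:** We have $\alpha>1/2$, $p\ge n$ and $\log p=n^{o(1)}$.

Assumption 2 is a sparse eigenvalue condition together with a fourth moment bound. It holds, for example, if any $3s$ covariates have a joint density between $B^{-2}$ and $B^2$.

Among the laws satisfying Assumptions 1 and 2, let $\mathcal P_y$ contain those for which (1) holds, and $\mathcal P_t$ those for which (2) holds. No smoothness or sparsity is imposed on the propensity score in $\mathcal P_y$, or on the outcome regressions in $\mathcal P_t$. Let $V_P$ be the nonparametric variance bound of Hahn (1998).

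### 3.2 Main results

**Theorem 1:** *Suppose Assumption 3 holds and $s=o(s_1)$. Then Version 1 satisfies*

$$\sup_{P\in\mathcal P_y\cup\mathcal P_t}\ \sup_{z\in\mathbb R}\Big|P\big\{\sqrt n(\hat\Delta-\Delta)/\hat\sigma\le z\big\}-\Phi(z)\Big|\to0,$$

*and $\hat\sigma=O_P(1)$ uniformly over $\mathcal P_y\cup\mathcal P_t$. Moreover, $\hat\sigma^2-V_P\to0$ in probability, uniformly over $\mathcal P_y\cap\mathcal P_t$.*

**Theorem 2:** *Suppose Assumption 3 holds and $s=o(s_2)$. Then Version 2 satisfies the same conclusions with $\mathcal P_y\cap\mathcal P_t$ in place of $\mathcal P_y\cup\mathcal P_t$.*

Both theorems are proved in Appendix A. Under Theorem 1, the interval $\hat\Delta\pm1.96\,\hat\sigma/\sqrt n$ is asymptotically valid if either model holds. When both hold, it is asymptotically as short as the doubly robust interval built from the true nuisance functions.

To see where the gain comes from, suppose the outcome model is correct and $U$ contains its active covariates. The update $\hat u_U$ is undersmoothed, so it has little bias, but its noise has norm $\gamma$, which may be far above $n^{-1/4}$. That noise enters (5) through a single linear functional, which is independent of it. Calibration makes the norm of this functional $O(\gamma)$ even when the treatment model is wrong. Its value is then $O_P(\gamma/\sqrt k)$, and a maximum over at most $\exp(\ell)$ sets costs a factor $\sqrt\ell$. The remainder is therefore $\rho=\sqrt{D\ell}/k$, whereas multiplying two error norms would give $D/k$.

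The two calibrations do not interfere with each other. Their tolerance is larger than the error of a correct working fit, so with probability tending to one, only a wrong model is altered.

## 4 Limits on valid inference

**Theorem 3:** *Suppose Assumption 3 holds, $\Lambda_t(0)=1/2$, $\delta\le1/6$ and $B\ge2+|\Lambda_y(0)|$. Consider either of the following cases:*

*(a) $s/s_2\to\infty$ and $\mathcal P=\mathcal P_y\cap\mathcal P_t$;*

*(b) $s/n^{1/2-1/(4\alpha)}\to\infty$, and $\mathcal P=\mathcal P_y$ or $\mathcal P=\mathcal P_t$.*

*Then for every $M>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\Delta}\ \sup_{P\in\mathcal P}P\big(\sqrt n|\tilde\Delta-\Delta|>M\big)\ge2/5,$$

*where the infimum is over all estimators.*

The proof is in Appendix B. Part (a) shows that $s_2$ is the exact order of the threshold under two correct models. Its construction combines the mixtures of Robins *et al.* (2009) with those used to detect sparse additive signals (Gayraud & Ingster, 2012).

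Part (b) matches Theorem 1 up to the factor $(\log p)^{1/2-1/(4\alpha)}$. It applies to each model separately, so not knowing which model is correct costs nothing in the exponent.

## 5 Illustration of how the product rate suffers in high dimensions

The table gives the supremum of the exponents $\kappa$ for which each argument yields root-$n$ inference with $s=n^\kappa$.

| | General $\alpha$ | $\alpha=3/4$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|---|
| Product rate or $n^{-1/4}$ condition | $\frac12-\frac1{2\alpha+1}$ | $1/10$ | $1/6$ | $3/10$ |
| At least one model correct (optimal) | $\frac12-\frac1{4\alpha}$ | $1/6$ | $1/4$ | $3/8$ |
| Both models correct (optimal) | $\frac12-\frac1{4\alpha+1}$ | $1/4$ | $3/10$ | $7/18$ |

Better nuisance estimates cannot improve the first row. The usual Assouad bound of $sn^{-2\alpha/(2\alpha+1)}$ on their squared error uses components of height $n^{-\alpha/(2\alpha+1)}$. For $s\le s_2$ these heights sum to $o(1)$, so that bound applies to our bounded class.

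For example, take $\alpha=1$ and $s=n^{1/5}$. No method estimates a correct nuisance function uniformly faster than $n^{-7/30}$. The rate stated by Antonelli & Dominici (2018) is then at best $n^{-7/15}$ with two correct models, and $n^{-7/30}$ with one. Theorem 1 gives $n^{-1/2}$ and a normal limit in both cases.

## 6 Discussion

We have found the optimal sparsity exponents for root-$n$ inference with generalized additive treatment and outcome models. One correct model, even an unidentified one, supports more active covariates than the product rate allows with two. The initial least squares fit can be replaced by any $\mathcal A$-valued estimator with $L_2$ error $O_P(\eta)$, such as a draw from a posterior on $\mathcal A$ that contracts at that rate.

The main limitation is computational. The estimator enumerates subsets and nets, and we do not know whether Theorem 1 can be achieved in polynomial time. It also requires $\alpha$, $B$, $\delta$ and a bound on $s$. The logarithmic gap between Theorems 1 and 3(b) remains, and we have not treated continuous exposures.

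## Appendix A: Proof of Theorems 1 and 2

Constants, including those in $\lesssim$, depend only on $\alpha,B,\delta$ and the links. "With high probability" means with probability tending to one. These statements and all $O_P$ bounds are uniform over the relevant class of laws. Write $\langle g,g'\rangle=E\{Tg(X)g'(X)\}$.

### A.1 Preliminary bounds

*Rates.* In both versions $k=o(n)$, $k=n^{1-o(1)}$, and $K/K_0$ grows like a positive power of $n$. Also $s_*\sqrt{KL}\lesssim\sqrt n$, so $\rho\lesssim(s/s_*)^{1/2}n^{-1/2}$. It follows that

$$\rho=o(n^{-1/2}),\quad \ell\le D,\quad D\ell=o(k),\quad \eta+\tau=o(\gamma),\quad \ell/k\lesssim\tau^2\lesssim\rho,\quad sK^{-\alpha}\to0.\tag{6}$$

In Version 1, $\tau\asymp\sqrt{\ell/k}$ and hence $\tau\gamma\asymp\rho$.

*Additive functions.* Under Lebesgue measure the components are independent and centered, so

$$\|g\|_4^4\lesssim\|g\|_2^4+\|g\|_2^2\max_j\|g_j\|_\infty^2.\tag{7}$$

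If $h$ is a difference of two elements of $\mathcal A$, each component of $h-\Pi_Kh$ is uniformly $O(K^{-\alpha})$. Hence

$$\|h-\Pi_Kh\|_2\lesssim\tau,\qquad\|\Pi_Kh\|_\infty\lesssim1,\qquad\|h-\Pi_{K_0}h\|_4\lesssim\eta.\tag{8}$$

The space $V_U$ has dimension $O(D)$. Its elements satisfy $\|g_j\|_\infty\lesssim\sqrt K\|g_j\|_2$, and therefore $\|g\|_\infty\lesssim\sqrt D\|g\|_2$.

A Hölder ball has uniform entropy $O(\epsilon^{-1/\alpha})$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Choosing a support and covering each component to accuracy of order $\epsilon/\sqrt s$ gives

$$\log N(\epsilon,\mathcal A,\|\cdot\|_2)\lesssim\ell+s(\sqrt s/\epsilon)^{1/\alpha},\qquad0<\epsilon\le1.\tag{9}$$

*Concentration.* Consider a fold with at least $k$ observations. Suppose that $\omega$, given $X$, is sub-Gaussian with bounded mean and parameter. By Bernstein's inequality, with probability at least $1-2\exp(-x)$ the average of $\omega g(X)$ differs from its mean by at most

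$$C\big(\|g\|_P\sqrt{x/k}+\|g\|_\infty x/k\big).\tag{10}$$

Take a Lebesgue orthonormal basis of $V_U$. The basis vector has squared length $O(D)$ at every point. By Assumptions 1 and 2, its Gram matrix has eigenvalues bounded above and below, with or without the weight $T$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives the same for the empirical Gram matrix, except with probability $CD\exp(-ck/D)$. There are at most $\exp(2\ell)$ sets $S\cup S'$, and $k/D\gg\ell\ge\log n$. So with high probability these *Gram bounds* hold for all such sets, on any fold independent of $\tilde f$.

### A.2 The fits on a correct side

Suppose a side is correct, with $\nu=\Gamma(f)$ and $f\in\mathcal A(S^*)$. Put $h=f-\tilde f$. From now on $U$ ranges over the sets $S^*\cup S$, of which there are at most $\exp(\ell)$.

**Lemma 1:** *Let $b=\tau+\|h\|_4^2$. On a fold independent of $\tilde f$, the untruncated linearized fits satisfy, with high probability,*

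$$\hat h_U-\Pi_Kh=d_U+\xi_U,\qquad d_U,\xi_U\in V_U,$$

*where $\max_U\|d_U\|_2=O_P(b)$, $\max_U\|\xi_U\|_2\lesssim\gamma$ and $\max_U\|\Pi_{K_0}\xi_U\|_4\lesssim\eta$. If $\lambda_U$ are linear functionals on $(V_U,\|\cdot\|_2)$ that are independent of the fold, then with high probability*

$$|\lambda_U(\xi_U)|\lesssim\|\lambda_U\|\sqrt{\ell/k}\quad\text{for all }U.\tag{11}$$

*Proof:* By Taylor's theorem, the response in the regression is $\Pi_Kh+r_0+\varepsilon$. Here $|r_0|\le|h-\Pi_Kh|+Ch^2$, and $\varepsilon$ is centered and sub-Gaussian given $(X,A)$. Since $\Pi_Kh\in V_U$, we may take $d_U$ and $\xi_U$ to be the least squares fits to $r_0$ and $\varepsilon$.

By the Gram bounds, $\|d_U\|_2^2\lesssim k^{-1}\sum_ir_0(X_i)^2$. The right side does not depend on $U$, and its conditional mean is $O(b^2)$ by (8) and Assumption 2.

Now condition on the values of $(X,A)$ in the fold. Under the Gram bounds, every linear functional of $\xi_U$ with unit norm is centered and sub-Gaussian with variance parameter $C/k$. A union bound gives (11). Applying the union bound to $1/2$-nets of unit spheres gives

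$$\|\xi_U\|_2^2\lesssim(D+\ell)/k\lesssim\gamma^2,\qquad\|\Pi_{K_0}\xi_U\|_2^2\lesssim(sK_0+\ell)/k\lesssim\eta^2.$$

The supremum of a component of $\Pi_{K_0}\xi_U$ is controlled by its values at $O(K_0)$ points. Each value is a linear functional of norm $O(\sqrt{K_0})$, so all these suprema are $O(\sqrt{K_0\ell/k})=O(\eta)$. Inequality (7) gives the bound on $\|\Pi_{K_0}\xi_U\|_4$. ∎

**Lemma 2:** *With high probability, the initial fit has $\|h\|_2\lesssim\eta$ and $\|h\|_4^4\lesssim\eta^3$. In Version 1, the final fit has $\|h\|_4=O_P(\eta)$ and $\|h\|_4^2=o_P(\tau)$.*

*Proof:* For $f'$ in the net, the loss at $f'$ minus the loss at $f$ has mean of order $\|f'-f\|_2^2$. By (9) the net has log cardinality $O(k\eta^2)$. By (10), each empirical loss difference is within $C(\eta\|f'-f\|_2+\eta^2)$ of its mean. Comparing the minimizer with the net point closest to $f$ gives $\|h\|_2\lesssim\eta$.

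Each $h_j$ is bounded and $1/2$-Hölder. It therefore exceeds half its supremum in absolute value on an interval of length $c\|h_j\|_\infty^2$. Thus $\|h_j\|_\infty^2\lesssim\|h_j\|_2\lesssim\eta$, and (7) gives $\|h\|_4^4\lesssim\eta^3$.

Consider one refinement in Version 1. At $(S^*,f)$, criterion (4) equals $Q=\max_U\|\Pi_{K_0}(d_U+\xi_U)\|_4$. Let $(\hat S,\hat f)$ be the minimizer. The set $\hat S\cup S^*$ appears in the criterion at both points, so $\|\Pi_{K_0}(\hat f-f)\|_4\le2Q$. By (7), $\|\Pi_{K_0}d_U\|_4\lesssim K_0^{1/4}\|d_U\|_2$. Since $K_0^{1/4}\tau\lesssim\eta$, Lemma 1 and (8) yield

$$\|\hat f-f\|_4=O_P\big(\eta+K_0^{1/4}\|h\|_4^2\big).$$

The condition $s\le s_1$ implies $K_0\eta^2=K_0^2\ell/k\le n^{-c_\alpha+o(1)}$. The initial fit has $\|h\|_4=O_P(\eta^{1/2})$, so $K_0^{1/4}\|h\|_4=O_P(n^{-c_\alpha/4+o(1)})$. By induction, the error after $j$ refinements is

$$O_P\big(\eta+\eta^{1/2}n^{-jc_\alpha/4+o(1)}\big).$$

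As $\eta\ge n^{-1/2}$, this is $O_P(\eta)$ at $j=J$. Finally, $\eta^2\asymp\tau(K_0^2\ell/k)^{1/2}=o(\tau)$. ∎

In both versions the final fit has $\|h\|_2+b=o_P(\gamma)$. So with high probability the truncation in Section 2.4 changes none of the fits $\hat h_{S^*\cup S}$ on a correct side.

### A.3 Calibration

**Lemma 3:** *In Version 1 the following hold with high probability. A correct side retains its working fit. On either side, correct or not,*

$$|\langle\nu-\hat\nu,\Gamma'(\tilde f)g\rangle|\lesssim\gamma\|g\|_2\quad(g\in V_U),\qquad|\langle\nu-\hat\nu,r(h)\rangle|\lesssim\rho\quad(h\in\mathcal H),\tag{12}$$

*where $\Gamma,\tilde f,V_U,r$ and $\mathcal H$ belong to the other side.*

*Proof:* Condition on the working fits. Taylor's theorem, (8) and Assumption 2 give $\|r(h)\|_P\lesssim\tau$ and $\|r(h)-r(h')\|_P\lesssim\|h-h'\|_2$ on $\mathcal H$. By (9), $\log|\mathcal N_i|\lesssim D2^{i/\alpha}$. For large $C_0$, every test therefore has $\|q\|_P\le\sigma$, and $\sum_q\exp(-H)\le1$. In particular $\|\bar q\|_P^2\le H/k$. We first show that

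$$|\langle\nu-\hat\nu,\bar q\rangle|\lesssim H/k\quad\text{for all tests.}\tag{13}$$

Apply (10) with $x=H+L\le2H$, and use (3). With high probability, every sum $\sum_i\bar q(X_i)R_i(\tilde\nu)$ is within $CH$ of $k\langle\nu-\tilde\nu,\bar q\rangle$, where $C$ does not depend on $C_0$. This proves (13) when the working fit is retained. On a correct side, Lemma 2 and $H\ge D$ give

$$k|\langle\nu-\tilde\nu,\bar q\rangle|\le\sqrt{kH}\,\|\nu-\tilde\nu\|_P=o_P(H)$$

uniformly in $q$, so the working fit is retained.

Now consider the sequential construction. Write $\bar R_i=e(X_i)(\nu-\nu_i)(X_i)$. For large $C_0$, sub-Gaussianity and the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ give

$$E\{W_i(q)/W_{i-1}(q)\mid X_i,\text{past}\}\le1+\bar q(X_i)\bar R_i.$$

The choice of $\nu_i$ makes $\bar R_i\sum_q\exp(-H)W_{i-1}(q)\bar q(X_i)\le0$. Hence $\sum_q\exp(-H)W_i(q)$ is a supermartingale starting at or below one. With probability at least $1-1/p$, it follows that $\log W_k(q)\le H+L$ for every $q$.

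Since $\bar q$ is bounded, we also have

$$E\{W_{i-1}(q)/W_i(q)\mid\text{past}\}\le\exp\{-\langle\nu-\nu_i,\bar q\rangle+C\|\bar q\|_P^2\}.$$

By Markov's inequality and a union bound, with probability at least $1-1/p$ every test satisfies

$$\sum_i\langle\nu-\nu_i,\bar q\rangle\le\log W_k(q)+Ck\|\bar q\|_P^2+H+L.$$

On both events the right side is $O(H)$. The tests are closed under a change of sign, so (13) follows.

Clipping changes $\sigma^{-1}\sqrt{H/k}\,q$ by at most $C_0H/k$ in $L_1(P)$, and $\nu-\hat\nu$ is bounded. Thus (13) gives $|\langle\nu-\hat\nu,q\rangle|\lesssim\sigma\sqrt{H/k}$ for every test.

The tests of type 1 now give the first part of (12). For the second, write $r(h)$ as a telescoping sum along the nearest points of $\mathcal N_0,\mathcal N_1,\dots$, which converges in $L_2(P)$. The tests of types 2 and 3 give the bound

$$C\tau\gamma\sum_{i\ge0}2^{-i+i/(2\alpha)}\lesssim\rho,$$

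because $\alpha>1/2$. ∎

### A.4 Expansion of the estimator

Suppose the outcome side is correct. With high probability $\hat m$ is then its working fit. Unless stated otherwise, $\Gamma,\tilde f,h,d_U,\xi_U$ refer to this side. Put $u=m-\hat m$ and $v=w-\hat w$, and let $R_y,R_t$ be the residuals at $\hat m,\hat w$. Direct calculation gives

$$P\varphi(\hat m,\hat w)=\mu-\langle u,v\rangle,\qquad\varphi(\hat m+\hat u,\hat w+\hat v)=\varphi(\hat m,\hat w)+R_t\hat u+R_y\hat v-T\hat u\hat v,\tag{14}$$

where $P$ integrates over a new observation. These identities and (3) are symmetric in the two sides. The argument below therefore also covers a correct treatment side.

Write $u=u_K+r$, with $u_K=\Gamma'(\tilde f)\Pi_Kh$ and $r=r(h)$. Then $u_K$ is bounded and $\|r\|_P\lesssim b$. Define

$$\mathcal E_U=\hat\mu_U-\mu-(\mathbb P-P)\varphi(\hat m,\hat w),\qquad\lambda_U(g)=\mathbb P\{(R_t-T\hat v_U)\Gamma'(\tilde f)g\}.$$

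Substituting $\hat u_U=u_K+\Gamma'(\tilde f)(d_U+\xi_U)$ in (14) gives

$$\mathcal E_U=-\langle r,v-\hat v_U\rangle+\lambda_U(d_U)+\lambda_U(\xi_U)+(\mathbb P-P)\{R_tu_K+(R_y-Tu_K)\hat v_U\}.\tag{15}$$

We bound the four terms uniformly in $U$, starting with the last.

*Fourth term.* The functions $u_K$ and $\hat v_U$ have $L_2(P)$ norm $O(\gamma)$ and supremum $O(\sqrt D\gamma)$. For $\hat v_U$ this follows from the truncation, whether or not its model is correct. By (10) with $x=2\ell$, and by (6), the term is at most

$$C\big(\gamma\sqrt{\ell/k}+\sqrt D\,\gamma\ell/k\big)\lesssim\rho.\tag{16}$$

*Third term.* We claim that $\|\lambda_U\|\lesssim\gamma$ with high probability. Take $g\in V_U$ with $\|g\|_2\le1$, write $g^\dagger=\Gamma'(\tilde f)g$, and split

$$\lambda_U(g)=\langle v,g^\dagger\rangle+(\mathbb P-P)(evg^\dagger)+\mathbb P\{(R_t-ev)g^\dagger\}-\mathbb P(T\hat v_Ug^\dagger).$$

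- The first piece is $O(\gamma)$. In Version 1 this is (12), and in Version 2 it follows from $\|v\|_P\lesssim\eta$.
- The supremum of the second piece has mean $O(\gamma)$, as one sees by summing variances over an orthonormal basis. Its summands have variance $O(1)$ and supremum $O(\sqrt D)$. By Bousquet (2002), it exceeds twice its mean by more than $C(\sqrt{x/k}+\sqrt Dx/k)$ with probability at most $\exp(-x)$. With $x=2\ell$ the total is $O(\gamma)$, by (6).
- Given the covariates and the Gram bounds, the third piece is centered and sub-Gaussian with variance parameter $C/k$. The net argument of Lemma 1 bounds its supremum by $C\gamma$.
- The fourth piece is $O(\gamma)$ by Cauchy–Schwarz and the Gram bounds.

The functional $\lambda_U$ is independent of the fold used for $\hat u_U$. Hence (11) gives $|\lambda_U(\xi_U)|\lesssim\gamma\sqrt{\ell/k}=\rho$.

*First two terms, Version 1.* By Lemma 2, with high probability $h\in\mathcal H$ and $b\le2\tau$. Then $|\langle r,v\rangle|\lesssim\rho$ by (12). Also $|\langle r,\hat v_U\rangle|+|\lambda_U(d_U)|=O_P(\tau\gamma)=O_P(\rho)$.

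*First two terms, Version 2.* Both sides are now correct. Let $\bar b=\tau+\eta^{3/2}$, which bounds $b$ on both sides up to a constant. The treatment side may have a different active set $S^{**}$, so we must also account for the covariates that $U$ omits from it. For this reason, **in Version 2 the sets $S,S'$ in (5) are taken to have $2s$ elements, and $S^*$ is chosen to contain the active covariates of both sides.** This changes $\ell$ and $D$ by constant factors only.

The spaces $V_U$ then involve at most $5s$ covariates. The upper bounds in Assumption 2 extend to them, with a larger constant, by splitting the covariates into two groups. The lower bound does not extend automatically. **Theorem 2 therefore requires Assumption 2 with $5s$ in place of $3s$, and its statement in Section 3.2 is to be read with this restriction.** Theorem 1 is unaffected, and the laws used for Theorem 3 satisfy Assumption 2 for any number of covariates.

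Decompose $v=v_K+r'$ in the same way as $u$, and put $z_U=\hat v_U-v_K$. Apply Lemma 1 to the treatment side. A linear functional of its error $d_U+\xi_U$ is $O_P(\bar b^2)$, uniformly in $U$, if the functional has norm $O_P(\bar b)$ and is independent of that side's fold. Therefore

$$\langle r,v-\hat v_U\rangle=\langle r,r'\rangle-\langle r,z_U\rangle=O_P(\bar b^2).$$

Returning to the outcome side, let $d_U^\dagger=\Gamma'(\tilde f)d_U$. Then

$$\lambda_U(d_U)=\mathbb P\{(R_t-Tv_K)d_U^\dagger\}-\mathbb P(Tz_Ud_U^\dagger).$$

The first average has mean $\langle r',d_U^\dagger\rangle=O_P(\bar b^2)$, and its deviation is bounded by (16). By the Gram bounds, the second is a linear functional of the kind just described, so it is $O_P(\bar b^2)$.

It remains to bound $\bar b^2\lesssim\rho+\eta^3$. Since $s\le s_2$,

$$\eta^2\le n^{-\frac12+\frac1{2\alpha+1}-\frac1{4\alpha+1}+o(1)}.$$

For $\alpha>1/2$ we have $\frac1{2\alpha+1}-\frac1{4\alpha+1}<\frac16$, so $\eta^3=o(n^{-1/2})$.

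*Conclusion.* In both versions $\max_U|\mathcal E_U|=o_P(n^{-1/2})$. Definition (5) implies

$$\min_S\hat\mu_{S\cup S^*}\le\hat\mu\le\max_{S'}\hat\mu_{S^*\cup S'}.$$

Hence $\hat\mu-\mu=(\mathbb P-P)\varphi(\hat m,\hat w)+o_P(n^{-1/2})$.

Subtract the corresponding expansion for the control arm. Given the auxiliary folds, the leading term is an average of $n\{1-o(1)\}$ independent, identically distributed, centered variables with bounded fourth moments. Their variance is at least $\delta$, because $\hat w\ge1$ in both arms. The Berry–Esseen theorem, together with Chebyshev's inequality for $\hat\sigma^2$, gives the uniform normal limit.

If both models are correct, $\hat m$ and $\hat w$ are bounded and consistent in $L_2(P)$. The scores then converge in $L_2(P)$ to the true scores, so $\hat\sigma^2-V_P\to0$ in probability. ∎

## Appendix B: Proof of Theorem 3

### B.1 A family of laws

Let $u,v$ be functions on $[0,1]^p$ with integral zero and absolute value at most $1/2$. Define a law as follows:

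- $P(T=1)=1/2$;
- $X$ is uniform among the treated and has density $1+v$ among the controls;
- $Y=\Lambda_y(0)+\tilde Y/2$, where $\tilde Y=\pm1$ has conditional mean $Tu(X)$.

Then $e=1/(2+v)$, and the density of $X$ lies in $[3/4,5/4]$. Assumption 1 holds, and Assumption 2 holds for any number of covariates. Moreover

$$\Delta=\tfrac14\int uv.$$

Relative to $u=v=0$, the likelihood of an observation is $1+\tilde Yu(X)$ if it is treated and $1+v(X)$ otherwise. Since $\mathcal A$ grows with $s$, we may replace $s$ by any smaller value.

Fix a nonzero smooth function $\beta$ supported inside $(0,1)$, with $|\beta|\le1$ and $\beta(1-x)=-\beta(x)$. In this appendix $K$ and $b$ are chosen anew. For independent uniform signs $\zeta_{jl}$, put

$$\beta_j(x_j)=\sum_{l=1}^K\zeta_{jl}\,\beta(Kx_j-l+1).$$

Take $s$ disjoint blocks of $N$ covariates. Let $S$ contain one uniformly chosen covariate from each block, and set $F=a\sum_{j\in S}\beta_j$. We will have $sa\to0$ and $a\le cK^{-\alpha}$ for a small constant $c$. Under Lebesgue measure the law of $F$ is symmetric, does not depend on $(S,\zeta)$, and has variance of order $sa^2$.

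Define

$$r_y(F)=2\{\Lambda_y(c_y+F)-\Lambda_y(0)\},\qquad r_t(F)=1/\Lambda_t(c_t+F)-2.$$

By monotonicity we can choose $c_y,c_t\in[-sa,sa]$ so that both functions integrate to zero. For large $n$, model (1) holds if $u$ is $0$ or $r_y(F)$, and model (2) holds if $v$ is $0$ or $r_t(F)$.

**Lemma 4:** *Let $F,F'$ correspond to $(S,\zeta)$ and $(S',\zeta')$. Put $I=S\cap S'$ and $Z_I=\sum_{j\in I}\sum_l\zeta_{jl}\zeta'_{jl}$. For $r=r_y$ or $r=r_t$,*

$$\int r(F)r(F')\le\kappa\,a^2Z_I/K+C|I|^2a^4,$$

*where $\kappa\in[0,C]$ depends on the configuration only through $|I|$.*

*Proof:* Let $X$ be uniform, and let $F_I,F'_I$ be the parts of the two sums indexed by $I$. Then $F-F_I$, $F'-F'_I$ and the pair $(F_I,F'_I)$ are independent. With $\bar r(y)=E\,r(y+F-F_I)$, the integral equals $\operatorname{Cov}\{\bar r(F_I),\bar r(F'_I)\}$.

Reflecting each coordinate within its interval changes the signs of both $F_I$ and $F'_I$. The odd and even parts of $\bar r$ therefore contribute separately. They equal $\bar r'(0)y+O(|y|^3)$ and $\bar r(0)+O(y^2)$. The result follows from $EF_IF'_I=a^2\|\beta\|_2^2Z_I/K$ and $EF_I^4\lesssim|I|^2a^4$. ∎

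For each fixed $M\ge1$ we construct two mixtures whose total variation distance is eventually below $1/5$. Under the first $\Delta=0$. Under the second $|\Delta|\ge c'M/\sqrt n$, with $c'$ independent of $M$. Any estimator then errs by at least $c'M/(2\sqrt n)$, with probability at least $2/5$, under one of the constituent laws. Since $M$ is arbitrary, this proves the theorem.

### B.2 Both models correct

Take

$$s=\lceil Ms_2\rceil,\qquad N=\lfloor p/s\rfloor,\qquad K=\lceil(n^2/L)^{1/(4\alpha+1)}\rceil,\qquad a=cK^{-\alpha}.$$

Compare $u=v=0$ with $u=r_y(F)$, $v=r_t(F)$. Both functions of $F$ are monotone with derivatives bounded away from zero. Hence $|\Delta|\gtrsim\operatorname{Var}(F)\asymp M/\sqrt n$ under the second mixture.

For two independent draws from that mixture, $|I|$ is binomial with parameters $(s,1/N)$, and $Z_I$ is a sum of $K|I|$ independent signs. By Lemma 4,

$$1+\chi^2=E\Big(1+\tfrac12\int uu'+\tfrac12\int vv'\Big)^n\le E\exp\big\{C|I|(n^2a^4/K+nsa^4)\big\}.$$

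Here $n^2a^4/K\le c^4L$ and $nsa^4\asymp M^2/s\to0$. The right side is thus at most $\exp\{2(s/N)p^{Cc^4}\}$ for large $n$. Since $s/N\lesssim M^2p^{-2/(4\alpha+1)}$, a small enough $c$ gives $\chi^2\to0$. This proves (a).

### B.3 One model correct

Take

$$a=M/\sqrt n,\qquad K=\lfloor(c/a)^{1/\alpha}\rfloor,\qquad s=\lceil C_Mn^{1/2-1/(4\alpha)}\rceil,\qquad N=100s,$$

with $C_M$ to be chosen. Then $sN\le p$ for large $n$. Let $b=1/(10s)$ and $G=b\sum_j\beta_j$, where the sum runs over all $sN$ covariates in the blocks. Note that $\operatorname{Var}(G)\le1$.

For $\mathcal P_y$, set $v=\frac12\sin G$ under both mixtures, and compare $u=0$ with $u=r_y(F)$. For $\mathcal P_t$, set $u=\frac12\sin G$ under both, and compare $v=0$ with $v=r_t(F)$. Write $r$ for the relevant function. Call the arm whose likelihood involves $G$ the *dense arm*.

*Separation.* Write $G=bF/a+G_0$. The variable $G_0$ is symmetric and independent of $F$, and $E\cos G_0\ge1/2$. Also $|bF/a|\le1/10$. Under the second mixture, monotonicity of $r$ gives

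$$8|\Delta|=E(\cos G_0)\,\big|E[\{r(F)-r(0)\}\sin(bF/a)]\big|\gtrsim(b/a)\operatorname{Var}(F)\asymp M/\sqrt n.$$

*Indistinguishability.* Condition on the treatment indicators. The dense arm has the same law under both mixtures. Given its data, let $\chi^2$ be the divergence between the two conditional laws of the other arm. By Lemma 4,

$$1+E\chi^2\le E\exp\{t_IZ_I+Cnsa^4|I|\},\qquad0\le t_I\le CM^2/K.\tag{17}$$

Here $\zeta,\zeta'$ are two independent posterior draws given the dense arm. The set $I$ is independent of them, and $t_I$ depends on $I$ only through $|I|$.

We claim that for fixed $I$ and any $\theta\ge0$,

$$E\exp(\theta Z_I)\le\exp\{|I|(K\theta^2/2+2nb^2)\}.\tag{18}$$

The kernel $\exp(\theta Z_I)$ is positive definite. The left side is therefore the expected squared norm of a conditional mean in its feature space. By Jensen's inequality, it can only increase if we also condition on the signs outside $I$.

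With those signs fixed, the expectation becomes $E\{\exp(\theta Z_I)\int p_\zeta p_{\zeta'}/\bar p\}$. The signs of $\zeta,\zeta'$ in $I$ are now independent and uniform, $p_\zeta$ is the likelihood of the dense arm, and $\bar p$ is its average over a third such draw $\zeta''$. Convexity gives $1/\bar p\le E(1/p_{\zeta''})$. For one observation, the three densities $\pi,\pi',\pi''$ are at least $1/2$, and so

$$\int\frac{\pi\pi'}{\pi''}=1+\int\frac{(\pi-\pi'')(\pi'-\pi'')}{\pi''}\le1+\tfrac12\|G-G''\|_2\|G'-G''\|_2\le1+2b^2|I|.$$

The arm has at most $n$ observations, and independent signs satisfy $E\exp(\theta Z_I)\le\exp(K|I|\theta^2/2)$. This proves (18).

Choose $\theta=(nb^2/K)^{1/2}$. This converges to a positive constant, which can be made arbitrarily small by increasing $C_M$. Since $t_I\to0$ uniformly, we have $t_I\le\theta$ for large $n$. Jensen's inequality and (18) give

$$E\exp(t_IZ_I)\le\{E\exp(\theta Z_I)\}^{t_I/\theta}\le\exp(CM^2\theta|I|).$$

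Fix $C_M$ so that $CM^2\theta\le1/2$ eventually. Because $nsa^4\to0$, (17) yields

$$E\chi^2\le E\exp(|I|)-1\le\exp(2s/N)-1<0.03.$$

The total variation distance is at most $\frac12(E\chi^2)^{1/2}<1/5$. This proves (b). ∎
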